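# Redundant Averages as a Substitute for the Rank Condition in Common Correlated Effects Estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** Cross-sectional averages with zero mean loadings are treated as a nuisance in Common Correlated Effects (CCE) estimation, and regularization discards them. We show that sufficiently many such averages can replace the rank condition, and that they can be generated by flipping coins. With $m$ randomly signed averages, each factor contributes a bias of order at most $1/m+1/N$ when unit-level mean squares are bounded, whatever its strength and loadings. For a fixed number of factors, the usual mean-group inference is valid once $m/\sqrt N\to\infty$. If $T$ is at least proportional to $N$, the estimator is rate optimal for every profile of factor strengths. It is then $\sqrt N$-consistent with a centred normal limit under exactly the condition under which any estimator can be.

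## 1. Introduction

The CCE estimator of Pesaran (2006) proxies unobserved factors by cross-sectional averages. When loadings are correlated across equations, it is generally inconsistent unless the mean loadings satisfy a rank condition (Westerlund and Urbain, 2013). Averages in excess of that rank are redundant, and they distort the asymptotic distribution (Karabıyık et al., 2017).

Juodis (2022) studies this distortion when the regressors contain factors $F_\perp$ whose loadings have mean zero, and removes the redundant averages by regularization. These factors are excluded from the error term of the outcome equation. Even so, they add a term to the mean-group limit that the usual variance estimator misses, and they make the unit-specific estimators dependent.

Eq. (S.70) in the Supplementary Appendix of that paper shows that the discarded eigenvalues depend on $F_\perp$. The discarded averages thus carry some information about precisely the factors that CCE is thought unable to proxy. The same paper also constructs a redundant average on purpose, using random signs, as a dummy column for selecting the rank. This suggests our question: *can redundant averages alone do the job of the rank condition?*

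We show that they can, and that in a minimax sense nothing does better.

1. For any data matrix, $m$ randomly signed averages approximately span all averages with bounded weights at once (Theorem 1).
2. The resulting mean-group estimator needs no rank condition, no factor structure in the regressors and no knowledge of the number of factors. The factors may be weak, trending or infinite in number, and the usual standard errors apply (Theorem 2). The unit-specific estimators recover their textbook expansion (Proposition 1).
3. The bound is unimprovable by any estimator when $T$ is at least proportional to $N$ (Theorem 3). For example, centred $\sqrt N$ inference is possible with $R$ arbitrary factors if and only if $R=o(\sqrt N)$. With strengths bounded by $j^{-\rho}$, it is possible if and only if $\rho>1$.
4. In a Gaussian design the bias is asymptotically $R/(2m)$ for every choice of $m$ data-independent weights (Theorem 4).

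The closest procedures use several weighted averages (Karabıyık et al., 2019; Juodis and Sarafidis, 2022; Fan and Liao, 2022). They move the rank condition to the weights. Fan and Liao (2022, Assumption 2.2), for instance, take a bounded number of weights and require the weighted mean loadings to be of larger order than $N^{-1/2}$. With bounded loadings, random signs violate this requirement.

The principal components methods for heterogeneous slopes in Song (2013) and Norkutė et al. (2021) assume a fixed number of strong factors. For a common slope, Armstrong et al. (2022) obtain the rate $\min(N,T)$ under weak factors, given an upper bound on their number. Freeman and Weidner (2023) allow strengths $j^{-\rho}$ with $\rho>3/2$, and their bound for least squares is slower than $\min(N,T)^{1/2}$. Chen and Freeman (2026) and Freeman and Kristensen (2026) obtain $\sqrt{NT}$ inference for a common slope under additional strength or smoothness conditions.

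Several of our tools are borrowed. Randomly weighted columns form the range finder of Halko et al. (2011). The first step in the proof of Theorem 1 is a version of Milman's low-$M^*$ estimate, proved by the small-ball method of Mendelson (2015). The second step uses symmetrization in $\ell_1$, as in work on random column selection (Tropp, 2009). Sample splitting follows Chernozhukov et al. (2018). Related mechanisms appear in Ćevid et al. (2020), who reduce confounding by shrinking large singular values, and in Ferman (2021), who does so with many noisy control units.

## 2. The Model and the Estimator

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $M_A$ for the projection off the columns of $A$. The symbol $\Delta$ denotes a finite constant.

### 2.1. Redundant Averages: Intuition

Let each unit have $m$ auxiliary variables $fc_{i,l}+u_{i,l}$, where $f'f=T$ and all loadings and errors are independent standard normal. The mean loadings are zero, so all $m$ averages are redundant. Multiplied by $\sqrt N$, the averages form the matrix $fG+\Xi$, where $G$ and $\Xi$ are standard normal.

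No single average is consistent for $f$. However, the factor and the noise have shrunk at the same rate. Lemma 2 shows that for $m/T\to0$,

$$T^{-1}f'M_{fG+\Xi}f=\frac{1+o_P(1)}{1+\|G\|^2},\qquad \|G\|^2\sim\chi^2_m .$$

Hence $m$ redundant averages leave only about a fraction $1/m$ of the factor. Random signs supply such averages without auxiliary variables.

### 2.2. The Estimator

For $i=1,\dots,N$, consider

$$y_i=X_i\beta_i+g_i+\varepsilon_i, \tag{1}$$

where $X_i$ is $[T\times K]$ with $K$ fixed. The unobserved vector $g_i$ may depend on the regressors, and the usual case is $g_i=F\lambda_i$. Put $Z_i=(y_i,X_i)$.

**Step 1.** Draw iid signs $\sigma_i$ and $w_{i,1},\dots,w_{i,m}$, each equal to $\pm1$ with probability $1/2$, independently of all variables in the model.

**Step 2.** For $s\in\{-1,1\}$, collect the averages $N^{-1}\sum_{i:\sigma_i=s}w_{i,l}Z_i$, $l\le m$, in the $[T\times(K+1)m]$ matrix $\widehat F_s$.

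**Step 3.** Give each unit the averages of the other half, $M_i=M_{\widehat F_{-\sigma_i}}$, and compute

$$\widehat\beta_i=(X_i'M_iX_i)^{-1}X_i'M_iy_i,\qquad \widehat\beta_{MG}=\frac1N\sum_i\widehat\beta_i,$$

$$\widehat\Omega=\frac1{N-1}\sum_i(\widehat\beta_i-\widehat\beta_{MG})(\widehat\beta_i-\widehat\beta_{MG})'.$$

Singular matrices are inverted in the Moore–Penrose sense.

## 3. Theoretical Results

### 3.1. A Finite Sample Bound

The first result uses no model. Let $Z=(z_1,\dots,z_N)$ be any non-random $[T\times N]$ matrix, and let $M$ project off the $m$ vectors $\sum_{i:\sigma_i=-1}w_{i,l}z_i$. For $q\in\mathbb R^N$ define

$$L(q)=\max_{|c_i|\le|q_i|\ \forall i}\Big\|M\sum_{i=1}^Nc_iz_i\Big\|=\max_{\|u\|\le1,\ Mu=u}\ \sum_{i=1}^N|q_i\,z_i'u|. \tag{2}$$

**Theorem 1.** *Let $P$ be a non-random $[N\times N]$ orthogonal projection of rank at most $m/64^2$. Put $h=\max_iP_{ii}$ and $\check Z=Z(I-P)$, with columns $\check z_i$. Let $\kappa>0$ satisfy*

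$$\kappa\ge 64\|\check Z\|/\sqrt m,\qquad \kappa\ge\max_i\|\check z_i\|.$$

*There is an event $\mathcal E$ of probability at least $1-e^{-m/32}-6h\sqrt N$ such that, for every non-random $q$,*

$$\mathrm E[1_{\mathcal E}L(q)^2]\le36\,\kappa^2\|q\|^2 .$$

To interpret the bound, take $P=0$, $q=(1,\dots,1)'$ and $\|z_i\|^2\le\Delta T$. Then every average with weights in $[-1,1]$ is reproduced up to a mean square error of order $1/m+1/N$ per period. This includes the infeasible averages weighted by the signs of the loadings. The matrix $P$ is never computed. It serves only to accommodate factors of unbounded size.

### 3.2. Assumptions

Throughout, $T\to\infty$ and $m\to\infty$ as $N\to\infty$. The data generating process (DGP) may change with $N$, so the results hold uniformly over any class in which the assumptions hold uniformly. Let $\Gamma=(g_1,\dots,g_N)$. The factor strengths $s_1\ge\dots\ge s_N$ are the singular values of $\Gamma/\sqrt{NT}$, padded with zeros.

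**Assumption 1 (Errors).** *All $(X_i,\beta_i,g_i)$ are measurable with respect to a $\sigma$-field $\mathcal H$. Given $\mathcal H$, the $\varepsilon_i$ are independent with mean zero and $\mathrm E[\varepsilon_i\varepsilon_i'|\mathcal H]\preceq\Delta I_T$.*

**Assumption 2 (Factors).** *$\mathrm E[s_j^2]\le a_j^2$ for non-random numbers $\infty\ge a_1\ge\dots\ge a_N\ge0$.*

**Assumption 3 (Unit Heterogeneity).** *$\mathrm E[\|\beta_i\|^4|\Gamma]\le\Delta$ for all $i$.*

**Assumption 4 (Size).** *There is an orthogonal projection $P$, a function of the model variables only, with $\operatorname{rk}(P)=o_P(m)$ and $\max_iP_{ii}=o_P(N^{-1/2})$. For some non-random $b_N\ge1$, the matrices $\check Z_i=Z_i-\sum_jP_{ij}Z_j$ satisfy*

$$\frac1{NT}\sum_i\|\check Z_i\|^2=O_P(1),\qquad \max_i\frac1T\|\check Z_i\|^2=O_P(b_N).$$

**Assumption 5 (Non-collinearity).** *With probability approaching one, $T^{-1}X_i'M_iX_i\succeq I_K/\Delta$ for all $i$.*

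Assumption 2 only fixes notation. The case of $R$ arbitrary factors corresponds to $a_j=\infty$ for $j\le R$ and $a_j=0$ otherwise.

Assumption 4 holds with $P=0$ and $b_N=N^{2/(4+\delta)}$ if the observations have bounded moments of order $4+\delta$. It holds with $b_N=1$ if $\max_i\|Z_i\|^2/T=O_P(1)$. Note 1 treats non-stationary factors.

Assumption 5 concerns observable matrices. It holds when the regressors have some idiosyncratic variation, as the next lemma shows.

**Lemma 1.** *Let $(K+1)m\le T/2$ and $\log N/T\to0$. Suppose that $X_i=H_i+A_i\Xi_iD_i$, where $H_i,A_i,D_i$ and all $Z_j$, $j\ne i$, are measurable with respect to a $\sigma$-field $\mathcal F_i$ of model variables. Suppose that the square matrices $A_i$ and $D_i$ have singular values bounded away from zero. Suppose also that, given $\mathcal F_i$, the entries of $\Xi_i$ are independent with uniformly bounded densities. Then Assumption 5 holds.*

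### 3.3. Mean-group Estimator

Define

$$\eta=\frac1m+\frac{b_N}N,\qquad B(\eta)=\sum_{j=1}^N\min\{\eta,\ \sqrt\eta\,a_j\}.$$

Under Assumption 5, with probability approaching one, $\widehat\beta_i=\beta_i+e_i+r_i$ for all $i$, where

$$e_i=(X_i'M_iX_i)^{-1}X_i'M_i\varepsilon_i,\qquad r_i=(X_i'M_iX_i)^{-1}X_i'M_ig_i .$$

**Theorem 2.** *Under Assumptions 1–5:*

*(a) $N^{-1}\sum_i\|r_i\|=O_P(B(\eta))$, and*

$$\widehat\beta_{MG}=\frac1N\sum_i\beta_i+O_P\big(B(\eta)+(NT)^{-1/2}\big).$$

*(b) If the $\beta_i$ are iid with mean $\beta_0$ and variance $\Omega\succeq I_K/\Delta$, and $\sqrt N B(\eta)\to0$, then $\widehat\Omega-\Omega=o_P(1)$ and*

$$\sqrt N\,\widehat\Omega^{-1/2}(\widehat\beta_{MG}-\beta_0)\xrightarrow{d}N(0,I_K).$$

With $R$ factors, $B(\eta)\le R\eta$. For fixed $R$ and $b_N=o(\sqrt N)$, part (b) therefore needs only $m/\sqrt N\to\infty$. This is compatible with Lemma 1 whenever $N/T^2\to0$.

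The estimator is then first-order equivalent to the infeasible average of the true slopes, which may be correlated with the regressors and the loadings. The additional term in Theorem 2 of Juodis (2022) is absent, so no bootstrap is needed, and $F_\perp$ may enter $g_i$.

### 3.4. Unit-specific Estimator

**Proposition 1.** *Let Assumptions 1 and 3–5 hold, with $g_i=F\lambda_i$, $X_i=F\Lambda_i+V_i$ and a fixed number of factors. Suppose that the units are exchangeable given $F$. Let $\mathcal C\subset\mathcal H$ be generated by the factors, loadings and slopes. Given $\mathcal C$, let the $(V_i,\varepsilon_i)$ be independent over $i$, with $\mathrm E[V_i|\mathcal C]=0$ and $\mathrm E[V_iV_i'|\mathcal C]\preceq\Delta I_T$. If $\sqrt T\eta\to0$ and $m/T\to0$, then for each fixed $i$,*

$$\sqrt T(\widehat\beta_i-\beta_i)=\Big(\frac1TV_i'V_i\Big)^{-1}\frac1{\sqrt T}V_i'\varepsilon_i+o_P(1).$$

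The leading terms are independent over $i$ given $\mathcal C$. Thus the cross-sectional component in Theorem S.1 of Juodis (2022) disappears as well.

### 3.5. Optimality

Suppose that $T\ge cN$ for a constant $c>0$ and that $b_N=1$, and set $m=\lfloor T/(2K+2)\rfloor$. Then $B(\eta)=O(B(1/N))$. This choice of $m$ does not depend on $(a_j)$. Nevertheless, no estimator improves on the resulting bound, even one that knows $(a_j)$.

**Theorem 3.** *In this setting let $K=1$ and $\theta=2+c^{-1/2}$. For every profile $(a_j)$ there are two sequences of DGPs that satisfy Assumptions 1–5 with $b_N=1$, have bounded iid slopes of variance at least one, and have the following properties.*

*(i) Their observed data can be coupled to coincide with probability at least $1-N^{-1}-e^{-T/2}$.*

*(ii) Their values of $\beta_0$ differ by at least*

$$\frac1{16}\Big(\frac{B(1/N)}\theta-\frac{\lceil\log N\rceil}N\Big).$$

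*Consequently, if $\sqrt NB(1/N)\not\to0$, no estimator $\widetilde\beta$ gives $\sqrt N(\widetilde\beta-\beta_0)$ a centred normal limit under both sequences.*

An error of order $N^{-1/2}$ is unavoidable even when the slopes are observed. Hence the optimal rate is $N^{-1/2}+B(1/N)$, and $\widehat\beta_{MG}$ attains it. Centred normal inference at rate $\sqrt N$ is possible over the whole class if and only if

$$\sum_{j=1}^N\min\{N^{-1/2},a_j\}\to0. \tag{3}$$

For $R$ arbitrary factors, (3) reads $R=o(\sqrt N)$. It holds for every fixed summable sequence $(a_j)$, and for $a_j=j^{-\rho}$ it holds exactly when $\rho>1$. The lower bound uses the fixed effects nature of (1), namely that $g_i$ may depend freely on $X_i$.

The term $1/m$ is also sharp. Consider the design

$$x_i=\tau F\lambda_i+v_i,\qquad y_i=x_i\beta_i+F\lambda_i+\varepsilon_i, \tag{4}$$

where $F$ is non-random with $F'F=TI_R$. All entries of $\lambda_i,v_i,\varepsilon_i$ are iid $N(0,1)$ and independent of the slopes. Put $\overline\beta=N^{-1}\sum_i\beta_i$.

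**Theorem 4.** *In (4), let $R\ge1$, $R/m\to0$ and $m/\min(N,T)\to0$. Replace the signs $w_{i,l}$ by any weights that are independent of the model variables and have rank $m$ on each half with probability approaching one.*

*(a) If $\tau=1$, then $\widehat\beta_{MG}-\overline\beta=(1+o_P(1))R/(2m)$.*

*(b) If $\tau=m^{-1/2}$ and the averages of $y_i$ are omitted, then $\widehat\beta_{MG}-\overline\beta=(1+o_P(1))R/(2\sqrt m)$.*

By (a), no data-independent weights avoid the requirement $m/\sqrt N\to\infty$. By (b), the averages of the dependent variable are essential. Without them, the worst-case bias is of larger order than $N^{-1/2}$ for every $m$ in this range.

## 4. Technical Notes

**Note 1 (Non-stationary Factors).** Let $Z_i=FC_i+U_i$ with a fixed number of factors. Suppose that the $C_i$ are iid from a fixed distribution, and that the entries of $C_i$ and $U_i$ have bounded moments of order $4+\delta$. Let $P$ project on the $N$-vectors formed by the entries of $C_i$.

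After dropping linearly dependent entries, the law of large numbers gives $\max_iP_{ii}=O_P(N^{2/(4+\delta)-1})$. Moreover, $\check Z_i=U_i-\sum_jP_{ij}U_j$ and $\|\sum_jP_{ij}U_j\|^2\le P_{ii}\sum_j\|U_j\|^2$. Hence Assumption 4 holds with $b_N=N^{2/(4+\delta)}$ and no restriction on $F$. This covers integrated $F_\perp$, which Note 2 in the Supplementary Appendix of Juodis (2022) identifies as an obstacle to normality.

**Note 2 (Non-linear Effects).** Suppose that for each $j$ the matrix $\Gamma$ has a rank-$j$ approximation with expected mean square error at most $\Delta j^{1-2\rho}$. Conditions of this type are used for $g_{i,t}=g(\alpha_i,f_t)$ by Freeman and Weidner (2023). Since $js_{2j}^2\le\sum_{l>j}s_l^2$, Assumption 2 holds with $a_1=\infty$ and $a_j=O(j^{-\rho})$ for $j\ge2$. For $\rho>1$ this gives $B(\eta)=O(\eta^{1-1/(2\rho)})$.

**Note 3 (Homogeneous Slopes).** With a common slope, $R$ fixed, $b_N=1$ and $m$ proportional to $T$, Theorem 2(a) gives the rate $\min(N,T)$. This is the rate of Armstrong et al. (2022), obtained here in closed form and without a bound on $R$. We do not claim centred $\sqrt{NT}$ inference in this case.

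**Note 4 (Limitations).** Assumption 1 excludes predetermined regressors, and fixed $T$ is not covered. Each unit gives up as many as $(K+1)m$ degrees of freedom, as well as the variation in $X_i$ due to $F_\perp$. Optimality among all estimators is not established for $T/N\to0$. The constants in Theorem 1 are not optimized, and we provide no Monte Carlo evidence.

## 5. Proofs

### 5.1. Notes

Besides symmetrization and the bounded differences inequality, we use four published results.

**(F1)** (Ledoux and Talagrand, 1991, Theorem 4.12.) Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, let $\mathcal T\subset\mathbb R^n$ be bounded, and let $\epsilon_i$ be iid signs. For $p\ge1$,

$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_i\phi(t_i)\Big|\Big\|_{L^p}\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_it_i\Big|\Big\|_{L^p}.$$

**(F2)** (Rudelson and Vershynin, 2015, Theorem 1.1.) If a vector has independent entries with densities bounded by $\Delta$, its orthogonal projection on a $d$-dimensional subspace has density at most $(C\Delta)^d$, where $C$ is an absolute constant.

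**(F3)** (Davidson and Szarek, 2001, Theorem II.13.) For an $[n\times p]$ standard normal matrix with $p\le n$, the singular values are at most $\sqrt n+\sqrt p+t$ and at least $\sqrt n-\sqrt p-t$. Each bound fails with probability at most $e^{-t^2/2}$.

**(F4)** (Judge and Bock, 1978, Appendix B.) If $z\sim N(\mu,I_d)$ with $d\ge3$, then $\mathrm E[z/\|z\|^2]=\mu\,\mathrm E[1/Q]$. Here $Q$ is non-central chi-square with $d+2$ degrees of freedom and mean $d+2+\|\mu\|^2$.

### 5.2. Auxiliary Lemmas

**Proof of Lemma 1.** Condition on $\mathcal F_i$ and the signs, which fixes $M_i$. Let $\Pi$ project on the row space of $M_iA_i$, whose dimension is at least $T/2$. The non-zero singular values of $M_iA_i$ are bounded away from zero. It therefore suffices to bound from below the smallest singular value of $\Pi(\Xi_i+A_i^{-1}H_iD_i^{-1})$.

That singular value is at least $K^{-1/2}$ times the smallest distance from one column to the span of the others. Given the other columns, such a distance is the norm of a shifted projection of one column of $\Xi_i$ on a subspace of dimension $d\ge T/2-K$.

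A $d$-dimensional ball of radius $t\sqrt d$ has volume at most $(\sqrt{2\pi e}\,t)^d$. By (F2), for a small constant $t$, the distance is below $t\sqrt d$ with probability at most $e^{-d}$. A union bound over the $NK$ columns completes the proof. □

**Lemma 2.** *Let $F'F=TI_R$, let $\Xi$ be $[T\times p]$ standard normal, and let $(R+p)/T\to0$. Then, uniformly over $[R\times p]$ matrices $G$,*

$$T^{-1}\operatorname{tr}(F'M_{FG+\Xi}F)=(1+o_P(1))\operatorname{tr}[(I_R+GG')^{-1}].$$

**Proof of Lemma 2.** Apply (F3) to $\Xi$ and to $T^{-1/2}F'\Xi$. It follows that $T^{-1}(F,\Xi)'(F,\Xi)-I$ tends to zero in operator norm, in probability. Hence, uniformly in $x$ and $G$,

$$x'F'M_{FG+\Xi}Fx=\min_t\|F(x-Gt)-\Xi t\|^2=(1+o_P(1))\,T\min_t\big(\|x-Gt\|^2+\|t\|^2\big).$$

The last minimum equals $x'(I_R+GG')^{-1}x$. Sum over an orthonormal basis. □

### 5.3. The Finite Sample Bound

**Proof of Theorem 1.** Let $D$ be diagonal with entries $1\{\sigma_i=-1\}$, and let $w_l=(w_{1,l},\dots,w_{N,l})'$. The second maximum in (2) is over the set

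$$\mathcal U=\{u:\ \|u\|\le1,\ w_l'DZ'u=0\ \text{for all } l\le m\}.$$

*Step 1: the units that enter the averages.* Let $\mathcal E_1$ be the event that $\|DZ'u\|\le\kappa$ for all $u\in\mathcal U$. We show that $\Pr(\mathcal E_1^c)\le e^{-m/32}$.

Condition on $\sigma$ and put $\mathcal K=\{DZ'u:\|u\|\le1,\ \|DZ'u\|=\kappa\}$. If $\mathcal K$ is empty, $\mathcal E_1$ holds. Otherwise let $\psi(x)=\min\{|x|/\kappa,1\}$ and

$$Y=\sup_{x\in\mathcal K}\Big(\mathrm E[\psi(w_1'x)]-\frac1m\sum_{l}\psi(w_l'x)\Big).$$

For $x\in\mathcal K$, the variable $\xi=w_1'x/\kappa$ has $\mathrm E\xi^2=1$ and $\mathrm E\xi^4\le3$. Since $\min\{|\xi|,1\}\ge\xi^2-\xi^4/4$, we obtain $\mathrm E[\psi(w_1'x)]\ge1/4$. If $\mathcal E_1$ fails, shrinking the offending $u$ gives an $x\in\mathcal K$ orthogonal to every $w_l$. Thus $\mathcal E_1^c\subset\{Y\ge1/4\}$.

Symmetrization and (F1) give

$$\mathrm E Y\le\frac4\kappa\,\mathrm E\sup_{x\in\mathcal K}|\omega'x|,\qquad \omega=\frac1m\sum_l\epsilon_lw_l,\qquad \mathrm E[\omega\omega']=\frac{I_N}m.$$

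Let $\Pi$ project on the range of $DP$. Because $Z'=PZ'+\check Z'$, each $x=DZ'u\in\mathcal K$ satisfies $(I-\Pi)x=(I-\Pi)D\check Z'u$. Therefore

$$\mathrm E\sup_{x\in\mathcal K}|\omega'x|\le\kappa\,\mathrm E\|\Pi\omega\|+\mathrm E\|\check ZD(I-\Pi)\omega\|\le\frac{\kappa\sqrt{\operatorname{rk}(P)}+\|\check Z\|}{\sqrt m}\le\frac\kappa{32}.$$

Hence $\mathrm EY\le1/8$. Changing one $w_l$ changes $Y$ by at most $1/m$. The bounded differences inequality gives $\Pr(Y\ge1/4)\le e^{-m/32}$.

*Step 2: the remaining units.* Define the non-random set $\mathcal V=\{u:\|u\|\le1,\ \sqrt h\|PZ'u\|\le\kappa\}$ and

$$S(q)=\sup_{u\in\mathcal V}\Big|\sum_i\sigma_i|q_iz_i'u|\Big|.$$

Let $t$ have entries $\sigma_iq_i$. For $u\in\mathcal V$,

$$|t'Z'u|\le\kappa h^{-1/2}\|Pt\|+\|\check Zt\|,$$

where the first term is absent if $P=0$. Furthermore,

$$\mathrm E\|Pt\|^2=\sum_iq_i^2P_{ii}\le h\|q\|^2,\qquad \mathrm E\|\check Zt\|^2=\sum_iq_i^2\|\check z_i\|^2\le\kappa^2\|q\|^2.$$

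Thus (F1), with $\phi=|\cdot|$, yields $\|S(q)\|_{L^2}\le4\kappa\|q\|$. Now use the identity $1=2D_{ii}+\sigma_i$ and the Cauchy–Schwarz inequality. On $\mathcal E_1$,

$$\sum_i|q_iz_i'u|\le2\kappa\|q\|+S(q)\qquad\text{for all }u\in\mathcal U\cap\mathcal V. \tag{5}$$

*Step 3: removing the restriction to $\mathcal V$.* If $P=0$, then $\mathcal U\subset\mathcal V$. Otherwise suppose that $\mathcal E_1$ holds and $\mathcal U\not\subset\mathcal V$. By shrinking, we find $u\in\mathcal U\cap\mathcal V$ with $\sqrt h\|PZ'u\|=\kappa$. The columns of $P$ have norm at most $\sqrt h$. Hence (5), with $q=\iota=(1,\dots,1)'$, gives

$$\kappa\le h\sum_i|z_i'u|\le h\big(2\kappa\sqrt N+S(\iota)\big).$$

By Markov's inequality, this has probability at most $6h\sqrt N$.

Set $\mathcal E=\mathcal E_1\cap\{\mathcal U\subset\mathcal V\}$. On this event $L(q)\le2\kappa\|q\|+S(q)$, and the right side has $L^2$ norm at most $6\kappa\|q\|$. □

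### 5.4. Mean-group and Unit-specific Estimators

**Proof of Theorem 2.** By symmetry it suffices to treat the units with $\sigma_i=1$, for which $M_i=M_-:=M_{\widehat F_{-1}}$. Let $L_0,L_1,\dots,L_K$ be the functionals (2) for the outcome and the $K$ regressors.

Fix $\epsilon>0$ and put $\kappa^2=CNT\eta$. By Assumption 4, for $C$ and $N$ large, there is an event determined by the model variables, of probability at least $1-\epsilon$, with two properties. On it, Theorem 1 applies to all $K+1$ variables, and $(K+1)(e^{-m/32}+6h\sqrt N)\le\epsilon$.

Apply Theorem 1 conditionally on the model variables. This gives an event $\mathcal E$ of probability at least $1-2\epsilon$ such that

$$\mathrm E[1_{\mathcal E}L_k(q)^2]\le36\,CNT\eta\,\mathrm E\|q\|^2,\qquad k=0,\dots,K, \tag{6}$$

for every $q$ that is a function of the model variables.

Let $q_1,\dots,q_N$ be orthonormal right singular vectors of $\Gamma$, chosen as functions of $\Gamma$. Put $\gamma_j=\Gamma q_j$. Then $g_i=\sum_jq_{j,i}\gamma_j$ and $\|\gamma_j\|^2=NTs_j^2$. The vector $M_-\gamma_j$ is orthogonal to all columns of $\widehat F_{-1}$, so the second expression in (2) gives

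$$\sum_{i}\|X_i'M_-g_i\|\le\sum_{j=1}^N\|M_-\gamma_j\|\sum_{k=1}^KL_k(q_j). \tag{7}$$

By (1), $\gamma_j=\sum_iq_{j,i}(y_i-X_i\beta_i-\varepsilon_i)$. Let $q_j^{(k)}$ have entries $q_{j,i}\beta_{i,k}$. The first expression in (2) gives

$$\|M_-\gamma_j\|\le L_0(q_j)+\sum_{k=1}^KL_k(q_j^{(k)})+\Big\|\sum_iq_{j,i}\varepsilon_i\Big\|.$$

Assumption 3 implies $\mathrm E\|q_j^{(k)}\|^2\le\Delta^{1/2}$. Assumption 1 bounds the second moment of the last term by $\Delta T\le\Delta NT\eta$. Combining these facts with (6) and $\|M_-\gamma_j\|\le\|\gamma_j\|$, we obtain

$$\mathrm E[1_{\mathcal E}\|M_-\gamma_j\|^2]\le C'NT\min\{\eta,a_j^2\},$$

where $C'$ does not depend on $j$ or $N$. Apply the Cauchy–Schwarz inequality to each term of (7):

$$\mathrm E\Big[1_{\mathcal E}\frac1{NT}\sum_i\|X_i'M_-g_i\|\Big]\le C''B(\eta).$$

As $\epsilon$ is arbitrary, Assumption 5 gives $N^{-1}\sum_i\|r_i\|=O_P(B(\eta))$.

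Next let $e_i^*=e_i1\{X_i'M_iX_i\succeq TI_K/\Delta\}$. With probability approaching one, $e_i^*=e_i$ for all $i$. Condition on $\mathcal H$, the signs, and the errors of the units with $\sigma_i=-1$. This fixes $M_-$. The vectors $e_i^*$ with $\sigma_i=1$ are then independent, with mean zero and second moment at most $K\Delta^2/T$. Adding the two halves,

$$\frac1N\sum_ie_i=O_P((NT)^{-1/2}),\qquad\frac1N\sum_i\|e_i\|^2=O_P(T^{-1}).$$

This proves (a).

Under the conditions of (b), part (a) gives $\sqrt N(\widehat\beta_{MG}-\beta_0)=N^{-1/2}\sum_i(\beta_i-\beta_0)+o_P(1)$, and Lyapunov's theorem applies. Moreover,

$$\frac1N\sum_i\|r_i\|^2\le\frac1N\Big(\sum_i\|r_i\|\Big)^2=O_P(NB(\eta)^2)=o_P(1).$$

Hence $N^{-1}\sum_i\|\widehat\beta_i-\beta_i\|^2=o_P(1)$. It follows that $\widehat\Omega$ differs by $o_P(1)$ from the sample variance of the $\beta_i$, which is $\Omega+o_P(1)$. □

**Proof of Proposition 1.** Exchangeable non-negative variables with sample mean $\overline\xi$ satisfy $\Pr(\xi_i>t\overline\xi)\le1/t$. Thus Theorem 2(a), with $B(\eta)=R\eta$, gives $\sqrt Tr_i=o_P(1)$.

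Let $F\Lambda^{(k)}$ and $V^{(k)}$ be the $[T\times N]$ common and idiosyncratic components of regressor $k$. Let $q_1,q_2,\dots$ be an orthonormal basis of the row space of $\Lambda^{(k)}$. It has at most $R$ elements. By (6) and $\mathrm E\|V^{(k)}q_j\|^2\le\Delta T$,

$$\|M_-F\Lambda^{(k)}\|^2\le\sum_j\big(L_k(q_j)+\|V^{(k)}q_j\|\big)^2=O_P(NT\eta).$$

The same bound holds for the other half. Exchangeability then gives $\|M_iF\Lambda_i\|^2=O_P(T\eta)=o_P(T)$.

Since $M_i$ and $V_i$ are independent given $\mathcal C$, we also have $\mathrm E\|(I-M_i)V_i\|^2\le\Delta(K+1)m=o(T)$. Hence $\|M_iX_i-V_i\|^2=o_P(T)$, while $\|V_i\|^2=O_P(T)$. It follows that $X_i'M_iX_i=V_i'V_i+o_P(T)$.

Finally, condition on $\mathcal H$, the signs and the errors of the other units. Assumption 1 gives $(M_iX_i-V_i)'\varepsilon_i=o_P(\sqrt T)$ and $V_i'\varepsilon_i=O_P(\sqrt T)$. Assumption 5 completes the proof. □

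### 5.5. Optimality

**Proof of Theorem 3.** Let $x_i$ and $\varepsilon_i$ be $N(0,I_T)$, let $\beta_i^\circ$ be random signs, and let $U_i$ be uniform on $(0,1)$, all independent. Put $J=\lceil\log N\rceil$ and

$$d_j=\min\{1,\sqrt Na_j/\theta\}\ \ (j\le N),\qquad d_j=0\ \ (j>N),\qquad \delta_i=d_{J+\lceil16NU_i\rceil}.$$

The $\delta_i$ are iid, and

$$\mathrm E\delta_i=\frac1{16N}\sum_{j>J}d_j\ge\frac1{16}\Big(\frac{B(1/N)}\theta-\frac JN\Big). \tag{8}$$

Let $\mathcal G$ be the event on which $X=(x_1,\dots,x_N)$ has operator norm at most $\theta\sqrt T$ and the order statistics satisfy $U_{(j)}>j/(16N)$ for all $j>J$. We have

$$\Pr\Big(U_{(j)}\le\frac j{16N}\Big)\le\binom Nj\Big(\frac j{16N}\Big)^j\le\Big(\frac e{16}\Big)^j.$$

Summing over $j>J$ and using (F3), we get $\Pr(\mathcal G^c)\le N^{-1}+e^{-T/2}$.

On $\mathcal G$, the $j$th largest of the $\delta_i$ is at most $d_j$ for every $j$. Therefore the $j$th singular value of $X\operatorname{diag}(\delta_i)/\sqrt{NT}$ is at most $\theta d_j/\sqrt N\le a_j$. Consider the two DGPs

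$$\text{(I)}\ \ \beta_i=\beta_i^\circ+\delta_i,\ \ g_i=0;\qquad\qquad\text{(II)}\ \ \beta_i=\beta_i^\circ,\ \ g_i=1_{\mathcal G}\,\delta_ix_i .$$

Their data coincide on $\mathcal G$, and their mean slopes differ by $\mathrm E\delta_i$, which is bounded in (8).

Assumptions 1–3 hold by construction. In both cases $\|y_i\|\le2\|x_i\|+\|\varepsilon_i\|$. Since $T\ge cN$, Assumption 4 holds with $P=0$ and $b_N=1$. Assumption 5 holds for (I) by Lemma 1, and hence for (II) because $\Pr(\mathcal G)\to1$.

If $\sqrt NB(1/N)\not\to0$, then $\sqrt N\,\mathrm E\delta_i$ has a limit in $(0,\infty]$ along a subsequence. On $\mathcal G$, the two scaled errors of any estimator differ by exactly $\sqrt N\,\mathrm E\delta_i$. They cannot both have centred normal limits. □

**Proof of Theorem 4.** Condition on the split, the weights and the slopes. For one half, collect the data as $X=\tau F\Lambda'+V$ and $Y=XD_\beta+F\Lambda'+E$, where $D_\beta=\operatorname{diag}(\beta_i)$. Only the column space of the weight matrix $W$ matters, so take $W'W=I_m$.

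Put $H=(I-WW')D_\beta W$ and $S=(I+H'H)^{-1/2}$. The matrix $(XW,YW)$ has the same column space as

$$\big(XW,\ (YW-XWW'D_\beta W)S\big)=FG+\Xi,$$

where

$$G=\Lambda'\big(\tau W,\ (\tau H+W)S\big),\qquad\Xi=\big(VW,\ (VH+EW)S\big).$$

Since $W'H=0$, the matrix $\Xi$ is standard normal. Let $M$ project off the averages that are used, and put $\nu=\operatorname{tr}(F'MF)/T$.

In case (a), both $W$ and $(H+W)S$ have orthonormal columns. Thus $GG'$ is a sum of two Wishart matrices with $m$ degrees of freedom. By (F3), $GG'=2m(I_R+o_P(1))$ in operator norm. Lemma 2 gives $\nu=(1+o_P(1))R/(2m)$.

In case (b), only the first block is used. Then $GG'=I_R+o_P(1)$ and $\nu=(1+o_P(1))R/2$. In both cases, $\tau^2\nu=(1+o_P(1))R/(2m)$.

Now condition on $M$, whose rank is $d=T(1+o(1))$. For a unit in the other half put $\mu=MF\lambda_i$ and $z=\tau\mu+Mv_i$. Then

$$\widehat\beta_i-\beta_i=\frac{z'(\mu+\varepsilon_i)}{\|z\|^2},$$

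and these variables are iid over that half. Apply (F4), with Jensen's inequality for the lower bound and comparison with the central chi-square distribution for the upper bound:

$$\frac{\tau\|\mu\|^2}{d+2+\tau^2\|\mu\|^2}\le\mathrm E[\widehat\beta_i-\beta_i|M,\mu]\le\frac{\tau\|\mu\|^2}d .$$

Given $M$, we have $\mathrm E\|\mu\|^2=T\nu$ and $\mathrm E\|\mu\|^4\le3T^2\nu^2$. Since $\tau^2\nu=o_P(1)$, the mean of $\widehat\beta_i-\beta_i$ given $M$ is $(1+o_P(1))\tau\nu$.

The second moment given $M$ is at most $(T\nu+1)/(d-2)$. The average over the half therefore deviates from its mean by $O_P(\sqrt{(\nu+1/T)/N})$. This is $o_P(\tau\nu)$, because $m/\min(N,T)\to0$. Finally, $\tau\nu$ is asymptotically $R/(2m)$ in case (a) and $R/(2\sqrt m)$ in case (b). Combining the two halves proves the theorem. □
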